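\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Offline Reinforcement Learning\\ with Exactly Pessimistic Action Noise Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline reinforcement learning (RL) agent cannot correct an overestimated action by trying it. Penalized Action Noise Injection (PANI) addresses this by fitting the critic on perturbed actions with a quadratic penalty. Oh and Lee proved that the resulting critic is the $Q$-function of a surrogate, the noisy action MDP. We prove that, with the right noise, it also gives a lower bound in the original MDP. For multivariate Laplace noise in action dimension $d\ge4$, every local maximizer of the critic lies in the support of the data, and the value of a policy that plays local maximizers is never overestimated. This holds at every noise level, for continuous actions and arbitrary behavior distributions, with no error term and no Lipschitz assumption. It follows from an ascent inequality whose constant we determine exactly. We also prove two converses. Among positive radial densities that are $C^2$ off the origin, only the Laplace density excludes local maxima outside the data, and only for $d\ge4$. For global maxima we give a necessary and sufficient condition on the noise, which can be met exactly when $d\ge3$. A small change to the penalty extends the lower bound to every dimension.
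\end{abstract}

\section{Introduction}

In offline RL, a policy is improved against a critic that was trained on fixed data. The actor looks for the actions that the critic rates most highly, so errors at the critic's maxima are the ones that matter. These maxima may be out-of-distribution (OOD) actions about which the data say nothing.

\citet{oh2025} proposed PANI, which adds noise to dataset actions and subtracts the squared length of the noise from the target. Their main result (Theorem 5.3) identifies the minimizer of this objective with the $Q$-function of a noisy action MDP (NAMDP). Two companion results, both for finite state and action spaces, relate the NAMDP to the original problem. Their Theorem B.4 bounds the difference in return by the discrepancies between the rewards and transitions of the two MDPs. Their Theorem B.11 shows that optimal NAMDP actions approach the data as the noise level $\sigma$ tends to zero, with a threshold that depends on the instance. These results leave open whether the critic overestimates at a given $\sigma$, and where a local optimizer may stop.

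We answer both questions and make three contributions. First, we prove a \textbf{maximum principle for the PANI critic} (Theorem~\ref{thm:main}). With multivariate Laplace noise and $d\ge4$, at every $\sigma>0$, each local maximizer is a dataset action whose value does not exceed its noiseless Bellman target. Second, we derive a \textbf{return guarantee in the original MDP} (Corollary~\ref{cor:return}) that involves no smoothness constant of the environment. Third, we \textbf{characterize the noise distributions} for which such guarantees hold, for local maximizers (Theorem~\ref{thm:local}) and for global ones (Theorem~\ref{thm:global}). Gaussian noise and the hybrid noise of \citet{oh2025} fail in both senses.

\section{Preliminaries}

Let $(\mathcal S,\A,R,P,\gamma)$ be an MDP with a standard Borel state space, a compact action set $\A\subset\R^d$, bounded rewards and $\gamma\in(0,1)$. Policies are stationary and take values in $\A$. Their value functions are $V^\pi$ and $Q^\pi$. At each state, the dataset actions follow a probability measure $\mu_s=p_D(\cdot\mid s)$ with support $\Omega_s\subseteq\A$. We call the points of $\Omega_s$ dataset actions and all other points OOD.

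On dataset actions, $R$ and $P$ are the conditional mean reward and the conditional next-state law of the data. For a population distribution they are those of the environment. For a finite sample they are the empirical ones, which agree with the environment when it is deterministic.

\paragraph{The PANI critic}
Let $a\sim\mu_s$ and $a'=a+\xi$, where the independent noise $\xi$ has density $k_\sigma$. The conditional law of $a$ given $a'$ is
\[
\mu_s(da\mid a')=\frac{k_\sigma(a'-a)\,\mu_s(da)}{(k_\sigma*\mu_s)(a')},\qquad a'\in\R^d .
\]
Where the denominator is infinite, we take the point mass at $a'$. For the noise of Section~\ref{sec:noise} this occurs only on a Lebesgue-null subset of $\Omega_s$.

On action $a'$, the NAMDP draws $a\sim\mu_s(\cdot\mid a')$, pays $R(s,a)-\|a-a'\|^2$ and moves according to $P(\cdot\mid s,a)$. Its value functions $V^\pi_\sigma$ and $Q^\pi_\sigma$ satisfy
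\begin{align}
Q^\pi_\sigma(s,a')&=\int\bigl(y^\pi(s,a)-\|a-a'\|^2\bigr)\,\mu_s(da\mid a'),\label{eq:Q}\\
y^\pi(s,a)&=R(s,a)+\gamma\int V^\pi_\sigma(s')\,P(ds'\mid s,a).\notag
\end{align}
The main theorem of \citet{oh2025} states that \eqref{eq:Q} is the minimizer of the PANI objective
\[
\E\Bigl[\bigl(Q(s,a')-y^\pi(s,a)+\|a-a'\|^2\bigr)^2\Bigr].
\]
Since \eqref{eq:Q} is a conditional expectation, this is true for any $\mu_s$. The critic is defined on all of $\R^d$, and maximizers are taken in $\R^d$ unless we say otherwise.

Appendix~\ref{app:related} discusses \textbf{related work} and the origin of the tools we use.

\section{Motivation}\label{sec:motivation}

Solving the NAMDP exactly does not by itself prevent overestimation, however small the noise. Take one state, $\A=[-1,1]^d$, Gaussian noise $\mathcal N(0,\sigma^2\mathbf I)$ and the reward $R(a)=\max\{0,1-\|a\|/\sigma^2\}$. Let the data put equal mass on $0$ and $-\sigma^2e_1$. The conditional probability of $0$ given $a'$ is $\varsigma(a'_1+\sigma^2/2)$, where $\varsigma$ is the logistic function. As $\sigma\to0$, the NAMDP reward therefore converges uniformly on $\A$ to
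\[
\varsigma(a'_1)-\|a'\|^2 .
\]
This function is strictly concave. Its maximum exceeds $1/2$ and is attained at $te_1$, where $\varsigma'(t)=2t$ and $t\in(0.12,0.125)$. So, for all small $\sigma$, every optimal NAMDP action is more than $0.1$ away from the data. The critic promises more than $1/(2-2\gamma)$, which is the value of the behavior policy, while the true return is zero.

A different noise suggests a way out. Suppose that $k_\sigma$ is the fundamental solution of $1-\sigma^2\Delta$. For a smooth bounded $y$, the average $u=k_\sigma*y$ then satisfies $y=u-\sigma^2\Delta u$. At a local maximum of $u$ we have $\Delta u\le0$, and hence $u\le y$. The average may exceed $y$ elsewhere, but not at the points an optimizer selects. The critic \eqref{eq:Q} also involves an arbitrary weight $\mu_s$ and a penalty. We will show that the weight is harmless, and that the penalty is harmless exactly when $d\ge4$.

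\section{Penalized Action Noise Injection with Laplace Noise}\label{sec:noise}

\begin{definition}[Laplace Noise]
Laplace noise of level $\sigma>0$ is $\xi=\sigma\sqrt{2W}\,Z$, where the scalar $W\sim\mathrm{Exp}(1)$ and $Z\sim\mathcal N(0,\mathbf I)$ are independent.
\end{definition}

This is the symmetric multivariate Laplace law \citep{kotz2001}. All coordinates share the scale $W$, so for $d\ge2$ it differs from a vector of independent Laplace variables. Its characteristic function is $(1+\sigma^2\|\omega\|^2)^{-1}$, and $\E\|\xi\|^2=2d\sigma^2$. Its density is $k_\sigma(\xi)=\sigma^{-d}k(\|\xi\|/\sigma)$, where
\begin{equation}\label{eq:k}
k(r)=\int_0^\infty (4\pi t)^{-d/2}e^{-t-r^2/(4t)}\,dt=(2\pi)^{-d/2}r^{-\nu}K_\nu(r),\qquad \nu=\frac d2-1 .
\end{equation}
Here and below, $I_\nu$ and $K_\nu$ are the modified Bessel functions.

We leave the PANI objective unchanged. If $\mu_s$ has a bounded density, then $Q^\pi_\sigma(s,\cdot)$ is continuous, being a ratio of convolutions of integrable functions with bounded ones. It is also continuous if $\Omega_s$ is finite, because the weights $\mu_s(\{a\}\mid\cdot)$ are. In both cases \eqref{eq:Q} is the only continuous minimizer of the objective.

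\section{Pessimism in the Noisy Action Markov Decision Process}\label{sec:main}

We measure how far an action is from any dataset action that justifies its value:
\[
\ell(s,a')=\dist\bigl(a',\ \{a\in\Omega_s:\ y^\pi(s,a)\ge Q^\pi_\sigma(s,a')\}\bigr).
\]
The set is nonempty by \eqref{eq:Q}, and $\ell(s,a')\ge\dist(a',\Omega_s)$. Under the following assumption, $\ell$ is also positive at every dataset action whose value exceeds its target.

\begin{assumption}\label{ass:usc}
For each $s$, the target $y^\pi(s,\cdot)$ is upper semicontinuous on $\Omega_s$.
\end{assumption}

This is automatic for finite datasets. It also holds for all policies if $R(s,a)$ and $P(B\mid s,a)$ are continuous in $a\in\Omega_s$ for every measurable $B$. No modulus of continuity is needed. Define
\[
\theta_d(t)=\frac{2\,I_{\nu+1}(t)K_{\nu+1}(t)}{I_\nu(t)K_\nu(t)}-1 .
\]

\begin{theorem}[Maximum Principle for the PANI Objective]\label{thm:main}
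Let $d\ge4$ and use Laplace noise of any level $\sigma>0$. For every data distribution and every policy $\pi$, the minimizer $Q^\pi_\sigma$ of the PANI objective has the following properties.
\begin{enumerate}
\item[(a)] For all $s$, $a'$ and $0<\rho\le\ell(s,a')$, there is a point $z$ with $\|z-a'\|=\rho$ and
\[
Q^\pi_\sigma(s,z)\ \ge\ Q^\pi_\sigma(s,a')+\theta_d(\rho/\sigma)\,\rho^2 .
\]
The constant satisfies $\theta_d(\rho/\sigma)>1-4/d\ge0$, and it cannot be increased for any $d$, $\sigma$ and $\rho$.
\item[(b)] Every local maximizer $a'$ of $Q^\pi_\sigma(s,\cdot)$ lies in $\Omega_s$. Under Assumption~\ref{ass:usc}, it satisfies $Q^\pi_\sigma(s,a')\le y^\pi(s,a')$.
\item[(c)] Suppose that Assumption~\ref{ass:usc} holds and that $\pi(\cdot\mid s)$ is concentrated on local maximizers of $Q^\pi_\sigma(s,\cdot)$ for every $s$. Then, for every $s$ and every local maximizer $a'$,
\[
V^\pi_\sigma(s)\le V^\pi(s)\qquad\text{and}\qquad Q^\pi_\sigma(s,a')\le Q^\pi(s,a').
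\]
\end{enumerate}
\end{theorem}

Part (c) turns the identification in Theorem 5.3 of \citet{oh2025} into a lower bound on values in the original MDP. Compared with their Theorem B.11, part (b) needs neither finite spaces nor small noise, places the action in the support itself, and covers local maximizers. Since $\theta_d(t)\to1$ as $t\to\infty$, the gain in (a) tends to the squared distance that appears in their zero-noise Lemma B.7.

Part (a) also tolerates an inexact critic. Suppose that $|\widehat Q-Q^\pi_\sigma|\le\epsilon$ with $\epsilon>0$, and that $a'$ maximizes $\widehat Q(s,\cdot)$ on the closed ball of radius $\rho$ around $a'$. If $\theta_d(\rho/\sigma)\rho^2>2\epsilon$, then $\ell(s,a')<\rho$. Hence some dataset action within distance $\rho$ has target at least $\widehat Q(s,a')-\epsilon$. For $d\ge5$, the radius $\rho=\sqrt{2\epsilon d/(d-4)}$ suffices at every noise level.

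A lower bound is useful only if it is large. Call $\pi$ \emph{greedy} if each $\pi(\cdot\mid s)$ is concentrated on global maximizers of $Q^\pi_\sigma(s,\cdot)$. When every $\mu_s$ has finite support or a bounded density, all optimal NAMDP policies are greedy (Appendix~\ref{app:return}).

\begin{corollary}[Return in the Original MDP]\label{cor:return}
In the setting of Theorem~\ref{thm:main}, let $R\in[0,1]$, let $\pi$ be greedy, and let Assumption~\ref{ass:usc} hold. Let $\pi'(da\mid s)=w(s,a)\mu_s(da)$ be any policy with $w\le C$ and $w(s,\cdot)$ $L$-Lipschitz on $\Omega_s$. Then, at every state,
\begin{equation}\label{eq:return}
V^\pi\ \ge\ V^\pi_\sigma\ \ge\ V^{\pi'}-\frac{2Cd\sigma^2}{1-\gamma}-\frac{L\sigma\sqrt{2d}}{(1-\gamma)^2}.
\end{equation}
If every $\Omega_s$ is finite, then $V^\pi=V^\pi_\sigma$ and $\pi$ is optimal among all policies that use dataset actions, whatever the value of $\sigma$.
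\end{corollary}

The choice $w\equiv1$ shows that $\pi$ loses at most $2d\sigma^2/(1-\gamma)$ against the behavior policy, uniformly over environments. With Gaussian noise, Section~\ref{sec:motivation} gave a loss of $1/(2-2\gamma)$ at arbitrarily small $\sigma$.

Two modifications handle low dimensions and actors that are confined to a box.

\begin{proposition}[Two Variants]\label{prop:variants}
Use Laplace noise of any level.
\begin{enumerate}
\item[(i)] Replace the penalty $\|\xi\|^2$ by $2d\sigma^2W$, which has the same mean. Then Theorem~\ref{thm:main}(b,c) and \eqref{eq:return} hold for every $d\ge1$.
\item[(ii)] Let $\A=[-1,1]^d$ with $d\ge4$. Reflect $a+\xi$ in the faces of $\A$ until it lies in $\A$, and keep the penalty $\|\xi\|^2$. Then Theorem~\ref{thm:main}(b,c) holds for local maximizers relative to $\A$, including those on the boundary.
\end{enumerate}
\end{proposition}

The proofs for this section and the next are in Appendix~\ref{app:proofs}.

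\section{Noise Distribution Selection}\label{sec:selection}

We now ask which other additive noises would work with the squared penalty. For a noise density $q$, an action distribution $\mu$ and a target $y$, formula \eqref{eq:Q} reads
\begin{equation}\label{eq:Qmu}
Q_{\mu,y}=\frac{q*(y\mu)-h*\mu}{q*\mu},\qquad h(\xi)=\|\xi\|^2q(\xi).
\end{equation}
Up to an additive constant, every such function is the critic of a one-state MDP with reward $y$.

\paragraph{Local Maximizers}
Put $\beta(t)=tK_{\nu+1}(t)/K_\nu(t)$. This function increases strictly from $\max\{d-2,0\}$ to $\infty$.

\begin{theorem}[Uniqueness of Laplace Noise]\label{thm:local}
Let $q$ be a radial density that is positive and $C^2$ on $\R^d\setminus\{0\}$, and let $r_0\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every finitely supported $\mu$ on $\R^d$ and every $y$, the function $Q_{\mu,y}$ has no local maximizer at distance greater than $r_0$ from $\supp\mu$.
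\item[(ii)] There are $c,\sigma>0$ such that $q(\xi)=c\,k_\sigma(\xi)$ for $\|\xi\|>r_0$, and $\beta(r/\sigma)\ge d/2$ for all $r>r_0$.
\end{enumerate}
In particular, OOD local maximizers are impossible if and only if $q$ is a Laplace density and $d\ge4$.
\end{theorem}

For Laplace noise with $d\le3$, the worst-case distance is therefore exactly $t_d\sigma$, where $\beta(t_d)=d/2$. For example, $t_1=t_3=1/2$. For Gaussian noise it is infinite at every $\sigma$. The same construction applies to the hybrid noise of \citet{oh2025}, which can have OOD local and global maximizers at every level (Appendix~\ref{app:local}).

\paragraph{Global Maximizers}
If the actor finds global maxima, more distributions become admissible, and we need no symmetry to describe them.

\begin{definition}[Pessimistic Noise]
A density $q$ is \emph{pessimistic} if, for every continuous compactly supported probability density $\mu$ and every continuous $y$, the function $Q_{\mu,y}$ has a global maximizer $a^*\in\supp\mu$ with $Q_{\mu,y}(a^*)\le y(a^*)$.
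\end{definition}

A law $q$ is \emph{geometrically infinitely divisible} \citep{klebanov1984} if, for each $p\in(0,1)$, it is the law of a sum of i.i.d.\ terms whose number is independent and geometric with mean $1/p$. Equivalently, there are probability measures $m_p$ with
\begin{equation}\label{eq:gid}
q=p\,m_p+(1-p)\,m_p*q .
\end{equation}

\begin{theorem}[Characterization of Pessimistic Noise]\label{thm:global}
Let $q$ be a density on $\R^d$ that has a finite second moment and is bounded away from zero on compact sets. Then $q$ is pessimistic if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $q$ is geometrically infinitely divisible;
\item[(ii)] $\|\xi\|^2q(\xi)=(q*\Lambda)(\xi)$ almost everywhere, for some finite nonnegative measure $\Lambda$.
\end{enumerate}
If in addition $\Lambda$ has full support, then every global maximizer has the two properties in the definition.
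\end{theorem}

\begin{corollary}[Dimension Threshold]\label{cor:dim}
Among these densities, no bounded one is pessimistic, and a pessimistic one exists if and only if $d\ge3$. For $0<b\le\min\{1,d/2-1\}$, the noise $\sigma\sqrt{2W}Z$ with $W\sim\mathrm{Gamma}(b,1)$ is pessimistic, and its measure $\Lambda$ has full support.
\end{corollary}

Thus Gaussian noise and coordinatewise Laplace noise fail at every level and in every dimension. \citet{oh2025} argue informally, and by experiment, that sharply peaked noise is preferable. The proof of Corollary~\ref{cor:dim} shows how sharp the peak must be for exact pessimism: the density must blow up at least as fast as $\|\xi\|^{-2}$.

\section{Conclusion}

With multivariate Laplace noise and $d\ge4$, the PANI critic has no OOD local maximum, and it bounds from below the true value of any policy that plays its local maxima. The noise level affects the size of this bound but not its validity. Theorems~\ref{thm:local} and~\ref{thm:global} determine how far the noise can be changed.

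\paragraph{Limitations}
Like the theorem it strengthens, our result concerns the minimizer of the objective over all functions. We allow for a uniform approximation error, but we do not analyze neural network training or the sampling error in $R$ and $P$, and we report no experiments. Local maximizers are not overestimated, but they need not be good actions, which is why Corollary~\ref{cor:return} requires global ones.

\appendix
\section*{Appendix}

\section{Related Works}\label{app:related}

\paragraph{Offline RL}
The closest work is \citet{oh2025}, to whom the objective and the NAMDP are due. We know of no later strengthening of their theorems. Optimality among policies that use dataset actions is the goal of \citet{fujimoto2019}. \citet{kumar2020} obtain lower bounds on values from an explicit regularizer, and \citet{jin2021} obtain them from uncertainty quantifiers. Both also treat sampling error, which we do not.

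Distance penalties are analyzed by \citet{shrestha2020} and \citet{wanjari2026} under Lipschitz assumptions. The latter requires the penalty coefficient to exceed a sum of Lipschitz constants. Theorem~\ref{thm:main} allows rewards of any scale, so parts (b) and (c) hold for every positive coefficient. \citet{yang2026} use bounded noise around target actions to limit how far candidate actions move.

\paragraph{Green Kernels in Learning}
Singular weights interpolate the data \citep{shepard1968}. For a finite dataset, this alone places the \emph{global} maximum on the data and explains the last sentence of Corollary~\ref{cor:return}. It does not exclude OOD local maxima, and it does not apply to behavior densities, for which the critic does not interpolate.

The use of solutions of $\Delta u=\lambda u$ to exclude local optima extends Earnshaw's theorem. \citet{panigrahy2017} apply it to the training loss of two-layer networks. \citet{christensen2025} noise data by a diffusion run for an exponential time, and represent the conditional law of the clean point by an $h$-transformed diffusion that is killed on the support. Neither work concerns penalized Bellman targets.

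\paragraph{Potential Theory}
The link between domination principles and resolvents is classical and goes back to Hunt and Deny; see \citet{meyer1966} and \citet{berg1979}. Inequality \eqref{eq:pmp} and Steps 2 and 3 in Appendix~\ref{app:global} are versions of these arguments, written out in full. What Theorem~\ref{thm:global} adds is the equivalence between pessimism of the PANI critic and a domination principle that includes the penalty.

\section{Noisy Action Markov Decision Process}\label{app:proofs}

\subsection{Spherical Means of the Laplace Density}

In this subsection $\sigma=1$, and radial functions are identified with their profiles. Let
\[
j(r)=\Gamma(d/2)(2/r)^\nu I_\nu(r).
\]
Both $j$ and $k$ solve $f''+\frac{d-1}{r}f'=f$, the radial form of $\Delta f=f$. The function $j$ is the regular solution with $j(0)=1$, and it is increasing. The function $k$ is decreasing. Set
\[
\alpha(r)=\frac{rj'(r)}{j(r)}=\frac{rI_{\nu+1}(r)}{I_\nu(r)},\qquad
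\beta(r)=-\frac{rk'(r)}{k(r)}=\frac{rK_{\nu+1}(r)}{K_\nu(r)} .
\]
Then $\theta_d(r)r^2=2\alpha(r)\beta(r)-r^2$. The standard asymptotics of $I_\nu$ and $K_\nu$ give $\beta(0+)=\max\{d-2,0\}$, and $\alpha(r)/r\to1$ and $\beta(r)/r\to1$ as $r\to\infty$.

We use the recurrences
\[
I_\nu=I_{\nu+2}+\frac dr I_{\nu+1},\qquad K_{\nu+1}=K_{\nu-1}+\frac{d-2}{r}K_\nu,\qquad (r^{-n}K_n)'=-r^{-n}K_{n+1}.
\]
We also use the classical Tur\'an inequalities on $(0,\infty)$: $I_{n-1}I_{n+1}<I_n^2$ for real $n>-1$, and $K_n^2<K_{n-1}K_{n+1}$ for all real $n$ \citep[see][]{baricz2010}.

\begin{lemma}\label{lem:bessel}
For every $d\ge1$, $\beta$ is strictly increasing and $\alpha'(r)\le2r/d$. For $d\ge4$, the function $(\beta-2)k$ is positive and decreasing, and $\theta_d>1-4/d$.
\end{lemma}

\begin{proof}
The recurrences and the Tur\'an inequalities give
\begin{equation}\label{eq:turan}
0<r^2-d\alpha=r^2\frac{I_{\nu+2}}{I_\nu}<\alpha^2,\qquad
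\beta(\beta-d+2)=r^2\frac{K_{\nu-1}K_{\nu+1}}{K_\nu^2}>r^2 .
\end{equation}
The differential equation gives
\[
r\alpha'=r^2-(d-2)\alpha-\alpha^2,\qquad r\beta'=\beta(\beta-d+2)-r^2 .
\]
By \eqref{eq:turan}, $\beta'>0$ and $r\alpha'<2\alpha<2r^2/d$.

Now let $d\ge4$. We have
\[
(2\pi)^{d/2}(\beta-2)k=(d-4)\,r^{-\nu}K_\nu+r^{-(\nu-1)}K_{\nu-1},
\]
which is positive and decreasing. Solving the quadratic inequalities in \eqref{eq:turan} for $\alpha$ and $\beta$ yields
\[
\frac{\alpha\beta}{r^2}>\frac{\nu+\sqrt{\nu^2+r^2}}{\nu+1+\sqrt{(\nu+1)^2+r^2}}\ge\frac{\nu}{\nu+1}=1-\frac2d .
\]
Hence $\theta_d>1-4/d$.
\end{proof}

Let $M_\rho f(a)$ be the average of $f(z-a)$ over the sphere $\|z\|=\rho$, and let $h(\xi)=\|\xi\|^2k(\xi)$.

\begin{lemma}\label{lem:means}
Let $d\ge1$, $r=\|a\|>0$, $r_-=\min\{r,\rho\}$ and $r_+=\max\{r,\rho\}$. Then
\[
M_\rho k(a)=j(r_-)k(r_+),\qquad
M_\rho h(a)=\bigl(r^2+\rho^2-2\alpha(r_-)\beta(r_+)\bigr)M_\rho k(a).
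\]
In particular, $j(\rho)k(a)-M_\rho k(a)$ is positive for $r<\rho$ and zero for $r\ge\rho$.
\end{lemma}

\begin{proof}
Suppose first that $r>\rho$. Then $f(z)=k(z-a)$ and its partial derivatives solve $\Delta f=f$ near the ball $\|z\|\le\rho$. The spherical mean of a solution is a regular radial solution. So the means of $f$ and $\nabla f$ at radius $t\le\rho$ are $j(t)f(0)$ and $j(t)\nabla f(0)$. This gives the first formula.

By the divergence theorem and $(t^{d-1}j')'=t^{d-1}j$, the mean of $zf(z)$ at radius $\rho$ is
\[
\rho^{2-d}\int_0^\rho t^{d-1}j(t)\,dt\ \nabla f(0)=\rho j'(\rho)\nabla f(0).
\]
Since $\nabla f(0)=-k'(r)a/r$, the mean of $\langle z,a\rangle f(z)$ is $j(\rho)k(r)\alpha(\rho)\beta(r)$. Expanding $\|z-a\|^2$ gives the second formula.

Both means are averages over the angle between $z$ and $a$, so they are symmetric in $(r,\rho)$. This settles $r<\rho$. The case $r=\rho$ follows by dominated convergence as $r\to\rho$ with $e=a/r$ fixed. Indeed, $\|z-a\|\ge\frac12\|z-\rho e\|$ on the sphere, and $k(\frac12\|z-\rho e\|)$ is integrable there. The last assertion holds because $j$ increases and $k$ decreases.
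\end{proof}

The next inequality controls the penalty. It must hold for data inside the sphere as well as outside, because we will apply it at overestimated points of the support.

\begin{lemma}\label{lem:key}
For $d\ge4$, $\rho>0$ and $a\ne0$,
\[
j(\rho)h(a)-M_\rho h(a)\ \ge\ \theta_d(\rho)\,\rho^2\,M_\rho k(a).
\]
\end{lemma}

\begin{proof}
Let $r=\|a\|$, and let $\Phi(r)$ be the left side divided by $M_\rho k(a)$. For $r\ge\rho$, Lemma~\ref{lem:means} gives $\Phi(r)=2\alpha(\rho)\beta(r)-\rho^2$. This is increasing in $r$, and $\Phi(\rho)=\theta_d(\rho)\rho^2$.

For $r\le\rho$, the same lemma gives
\[
\Phi(r)=r^2v(r)-r^2-\rho^2+2\alpha(r)\beta(\rho),\qquad
v(r)=\frac{j(\rho)k(r)}{j(r)k(\rho)}\ge\frac{k(r)}{k(\rho)} .
\]
We have $rv'=-(\alpha+\beta)v$. Using $\alpha'(r)\le 2r/d\le r/2$ and $\beta>2$, we obtain
\begin{align*}
\frac{\Phi'(r)}{r}&=-v(r)\bigl(\alpha(r)+\beta(r)-2\bigr)-2+2\beta(\rho)\frac{\alpha'(r)}{r}\\
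&\le-\frac{(\beta(r)-2)k(r)}{k(\rho)}+\beta(\rho)-2\ \le\ 0 .
\end{align*}
The last step holds because $(\beta-2)k$ is decreasing. So $\Phi$ is smallest at $r=\rho$.
\end{proof}

\subsection{Avoiding OOD Actions and Overestimation at Every Noise Level}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $s$ and write $Q$, $y$, $\mu$ for the objects at that state. Translating, dividing actions by $\sigma$ and dividing values by $\sigma^2$, we may assume that $a'=0$ and $\sigma=1$. Put $m=Q(0)$.

We have $(k*\mu)(0)<\infty$. Otherwise $0\in\Omega_s$ and $Q(0)=y(0)$, which would give $\ell=0$. In particular $\mu$ has no atom at $0$. Since $\mu$ has compact support, $(h*\mu)(0)<\infty$ as well. By Lemmas~\ref{lem:means} and~\ref{lem:key}, the functions $k*\mu$ and $h*\mu$ have finite means on the sphere $\|z\|=\rho$. Wherever $k*\mu$ is finite, define
\[
u(z)=\int\bigl[(y(a)-m)\,k(z-a)-h(z-a)\bigr]\mu(da)=(k*\mu)(z)\,\bigl(Q(z)-m\bigr).
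\]
Let $\E_z$ denote the mean over that sphere. Since $u(0)=0$, Fubini's theorem gives
\begin{equation}\label{eq:split}
\E_z u(z)=\E_zu(z)-j(\rho)u(0)
=\int(m-y)\bigl(j(\rho)k-M_\rho k\bigr)\,d\mu+\int\bigl(j(\rho)h-M_\rho h\bigr)\,d\mu .
\end{equation}
The first integrand vanishes for $\|a\|\ge\rho$. For $a\in\Omega_s$ with $\|a\|<\rho\le\ell$, we have $y(a)<m$, so the integrand is nonnegative. By Lemma~\ref{lem:key}, the second integral is at least $\theta_d(\rho)\rho^2\,\E_z(k*\mu)(z)$. Therefore
\[
\E_z\Bigl[(k*\mu)(z)\bigl(Q(z)-m-\theta_d(\rho)\rho^2\bigr)\Bigr]\ge0 .
\]
As $k*\mu>0$, some $z$ on the sphere satisfies the claimed inequality. The bound on $\theta_d$ is in Lemma~\ref{lem:bessel}.

For sharpness, take one state, a constant reward and $\mu$ uniform on the sphere of radius $\rho$. Then $y$ is constant, $Q(0)=y-\rho^2$ and $\ell=\rho$. For every $z$ on the sphere, Lemma~\ref{lem:means} gives
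\[
Q(z)=y-2\rho^2+2\alpha(\rho)\beta(\rho)=Q(0)+\theta_d(\rho)\rho^2 .
\]

(b) If $\ell(s,a')>0$, then (a) gives strictly better points arbitrarily near $a'$. So a local maximizer has $\ell(s,a')=0$. It is thus a limit of points $a_n\in\Omega_s$ with $y^\pi(s,a_n)\ge Q^\pi_\sigma(s,a')$. The support is closed, so $a'\in\Omega_s$. Upper semicontinuity then gives $y^\pi(s,a')\ge Q^\pi_\sigma(s,a')$.

(c) Let $\mathcal T^\pi$ be the Bellman evaluation operator of the original MDP on state values. By (b),
\[
V^\pi_\sigma(s)=\int Q^\pi_\sigma(s,a)\,\pi(da\mid s)\le\int y^\pi(s,a)\,\pi(da\mid s)=(\mathcal T^\pi V^\pi_\sigma)(s).
\]
The function $V^\pi_\sigma$ is bounded, and $\mathcal T^\pi$ is a monotone contraction with fixed point $V^\pi$. Iterating gives $V^\pi_\sigma\le V^\pi$. Hence $y^\pi\le Q^\pi$, and (b) gives the second inequality.
\end{proof}

\subsection{Return Bound in the Original MDP}\label{app:return}

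Suppose that every $\mu_s$ has finite support or a bounded density. Then $Q^\pi_\sigma(s,\cdot)$ is continuous and at most $\sup y^\pi-\dist(\cdot,\Omega_s)^2$, so it attains its maximum on $\R^d$. By Theorem~\ref{thm:main}(b), it does so in $\Omega_s\subseteq\A$. An optimal NAMDP policy maximizes its own critic over $\A$ at every state, and is therefore greedy.

\begin{proof}[Proof of Corollary~\ref{cor:return}]
The first inequality is Theorem~\ref{thm:main}(c). For the second, fix $s$ and put $\tau^2=2d\sigma^2$. Draw $a_1\sim\mu_s$, set $a'=a_1+\xi$, and draw $a_2\sim\mu_s(\cdot\mid a')$ independently of $a_1$ given $a'$. The pairs $(a_1,a')$ and $(a_2,a')$ have the same law.

Let $G(a')\ge0$ be the conditional mean of the penalty given $a'$, so that $\E G(a')=\tau^2$. Since $\pi$ is greedy and $\E w(s,a_1)=1$,
\begin{align*}
V^\pi_\sigma(s)&\ge\E\bigl[w(s,a_1)Q^\pi_\sigma(s,a')\bigr]
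=\E\bigl[w(s,a_1)\bigl(y^\pi(s,a_2)-G(a')\bigr)\bigr]\\
&\ge\E\bigl[w(s,a_1)\,y^\pi(s,a_2)\bigr]-C\tau^2 .
\end{align*}
Define the policy $\pi''(B\mid s)=\E[w(s,a_1)\mathbf 1\{a_2\in B\}]$. The display says that $V^\pi_\sigma\ge\mathcal T^{\pi''}V^\pi_\sigma-C\tau^2$. Iterating gives $V^\pi_\sigma\ge V^{\pi''}-C\tau^2/(1-\gamma)$.

Since $\pi'(B\mid s)=\E[w(s,a_2)\mathbf 1\{a_2\in B\}]$, the total variation distance between $\pi'(\cdot\mid s)$ and $\pi''(\cdot\mid s)$ is at most
\[
\tfrac12\E|w(s,a_1)-w(s,a_2)|\le\tfrac L2\,\E\bigl[\|a_1-a'\|+\|a_2-a'\|\bigr]\le L\tau .
\]
We conclude as in \citet{kakade2002}. Because $0\le Q^{\pi'}\le1/(1-\gamma)$, we have $\mathcal T^{\pi''}V^{\pi'}\ge V^{\pi'}-L\tau/(1-\gamma)$. Hence $V^{\pi''}\ge V^{\pi'}-L\tau/(1-\gamma)^2$, which proves \eqref{eq:return}.

If each $\Omega_s$ is finite, then $Q^\pi_\sigma=y^\pi$ on $\Omega_s$, because $k(0)=\infty$. By Theorem~\ref{thm:main}(b), $V^\pi_\sigma(s)=(\mathcal T^\pi V^\pi_\sigma)(s)=\max_{a\in\Omega_s}y^\pi(s,a)$. So $V^\pi_\sigma=V^\pi$, and this function solves the Bellman optimality equation restricted to dataset actions.
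\end{proof}

\subsection{Low Dimensions and Bounded Action Spaces}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(i) Take $\sigma=1$. Where $k*\mu$ is finite, the critic is \eqref{eq:Qmu} with $q=k$ and with $h$ replaced by
\[
2d\int_0^\infty t\,(4\pi t)^{-d/2}e^{-t-r^2/(4t)}\,dt=2d\,k*k=d\,(\beta-d+2)\,k .
\]
Elsewhere it equals $y$, as before. The ratio $h/k$ is bounded on bounded sets, so all terms of \eqref{eq:split} remain finite. The first integral is again nonnegative. For $d=1$ there may be an atom at $0$, and it also contributes a nonnegative amount. The second integrand is now
\[
j(\rho)h-M_\rho h=2d\,\bigl(j(\rho)k-M_\rho k\bigr)*k,
\]
which is strictly positive by Lemma~\ref{lem:means}. Hence $\E_zu(z)>0$, and every sphere of radius $\rho\le\ell$ contains a strictly better point. The proofs of (b), (c) and \eqref{eq:return} use only this fact and the mean of the penalty.

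(ii) Let $F:\R^d\to\A$ be the folding map, and let $\mathcal G$ be the group of isometries generated by the reflections in the faces. The preimages of an interior point $x$ are the distinct points $gx$ with $g\in\mathcal G$, and $\|gx-a\|=\|x-g^{-1}a\|$. So the critic is the restriction to $\A$ of \eqref{eq:Qmu} for the measure $\tilde\mu=\sum_{g\in\mathcal G}g_\#\mu$ and the target $y\circ F$, with the same convention where the denominator is infinite.

The measure $\tilde\mu$ has uniformly bounded mass on unit balls, and $k$ and $h$ decay exponentially. Thus $k*\tilde\mu$ is finite off $\supp\tilde\mu$, and $h*\tilde\mu$ is finite wherever $k*\tilde\mu$ is. The proof of Theorem~\ref{thm:main}(a,b) therefore applies to $\tilde\mu$. By symmetry, the extended critic satisfies $Q=Q\circ F$. Since $F$ is continuous and fixes $\A$, a local maximizer relative to $\A$ is a local maximizer in $\R^d$. Finally, $\A\cap\supp\tilde\mu=\supp\mu$. This proves (b), and (c) follows as before.
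\end{proof}

\subsection{Noise Distributions without OOD Local Maxima}\label{app:local}

Let $X_r=\{\pm re_1,\dots,\pm re_d\}$. A $C^2$ function that is invariant under signed permutations of the coordinates has zero gradient at $0$, and its Hessian there is a multiple of the identity. It therefore has a strict local maximum at $0$ if its Laplacian there is negative. For two such functions with $g(0)>0$,
\begin{equation}\label{eq:quot}
\Delta(f/g)(0)=\frac{g\,\Delta f-f\,\Delta g}{g^2}(0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
On any region where $q=c\,k_\sigma$, we have $\Delta q=\sigma^{-2}q$ and
\begin{equation}\label{eq:lap}
\Delta h-\sigma^{-2}h=2d\,q+4rq'=\bigl(2d-4\beta(r/\sigma)\bigr)q .
\end{equation}

(ii)$\Rightarrow$(i). Suppose that $x$ is a local maximizer at distance greater than $r_0$ from the data. Then $u=(q*\mu)(Q_{\mu,y}-Q_{\mu,y}(x))$ has a local maximum at $x$ with value $0$, so $\Delta u(x)\le0$. On the other hand, \eqref{eq:lap} and the strict monotonicity of $\beta$ give
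\[
\Delta u(x)=\Delta u(x)-\sigma^{-2}u(x)=\int\bigl(4\beta(\|x-a\|/\sigma)-2d\bigr)q(x-a)\,\mu(da)>0 .
\]
This is a contradiction.

(i)$\Rightarrow$(ii). Let $\kappa=\Delta q/q$. Suppose that $\kappa(r_1)<\kappa(r_2)$ for some $r_1,r_2>r_0$. Take $\mu$ uniform on $X_{r_1}\cup X_{r_2}$, with $y=B$ on $X_{r_1}$ and $y=0$ on $X_{r_2}$. By \eqref{eq:quot},
\begin{equation}\label{eq:twoshell}
\Delta Q_{\mu,y}(0)=B\,\frac{q(r_1)q(r_2)}{(q(r_1)+q(r_2))^2}\bigl(\kappa(r_1)-\kappa(r_2)\bigr)+\Delta Q_{\mu,0}(0).
\end{equation}
This is negative for large $B$, which makes $0$ a strict local maximizer and contradicts (i). So $\kappa$ is constant on $(r_0,\infty)$.

Suppose that this constant is nonpositive. Then $r^{d-1}q'$ is nonincreasing on $(r_0,\infty)$. Since $q$ is positive and integrable, $q'$ is negative somewhere in that interval. Hence $q'(r)\le-\epsilon r^{1-d}$ for some $\epsilon>0$ and all large $r$. Integrating from $r$ to $2r$ gives $q(r)\ge\epsilon'r^{2-d}$ with $\epsilon'>0$, which contradicts integrability. Thus $\kappa=\sigma^{-2}$ for some $\sigma>0$. On $(r_0,\infty)$, $q$ is then a linear combination of $k(r/\sigma)$ and $j(r/\sigma)$, and integrability excludes the second term.

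Finally, take $\mu$ uniform on $X_r$ with $r>r_0$, and $y=0$. By \eqref{eq:quot} and \eqref{eq:lap}, $\Delta Q_{\mu,0}(0)=4\beta(r/\sigma)-2d$. Condition (i) forces this to be nonnegative.

For $r_0=0$, normalization gives $c=1$. The condition on $\beta$ becomes $\max\{d-2,0\}\ge d/2$, that is, $d\ge4$.
\end{proof}

\paragraph{Hybrid Noise}
Let $\A=[-1,1]^d$ and $\sigma\in(0,1)$. For $a,a'\in\A$, the hybrid density of \citet{oh2025} has the form $q(\|a'-a\|)$. Here $q$ is a positive constant plus a mixture of Gaussian densities with standard deviations in $[\sigma,1]$. The ratio $\kappa=\Delta q/q$ is analytic in $r$, negative at $0$ and positive for $r>\sqrt d$. So it is not constant on any interval. For each $r_0<1$, formula \eqref{eq:twoshell} with suitable $r_1,r_2\in(r_0,1)$ gives a dataset of $4d$ actions with a strict local maximizer at distance greater than $r_0$.

For global maximizers, take two interior actions with targets $B$ and $0$. Since $q'(0)=0$ and $q'(r)<0$ for $r>0$, the conditional weight of the first action has a nonzero gradient at both actions. For large $B$, neither action is a critical point of the critic, so every maximizer over $\A$ is OOD.

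\subsection{Characterization of Pessimistic Noise}\label{app:global}

We write $C_c$ for the continuous functions with compact support, $C_c^+$ for the nonnegative ones among them, and $C_0$ for the continuous functions that vanish at infinity. If \eqref{eq:gid} holds, then near the origin the characteristic functions satisfy $\hat m_p=\hat q/(p+(1-p)\hat q)\to1$ as $p\to0$. Hence $m_p$ converges weakly to the point mass $\delta_0$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Sufficiency.} Let $\varphi\in C_0$, and let $x$ be a global maximizer of $u=q*\varphi$. By \eqref{eq:gid}, $u(x)\le p\,(m_p*\varphi)(x)+(1-p)u(x)$. So $u(x)\le(m_p*\varphi)(x)$, and letting $p\to0$ gives
\begin{equation}\label{eq:pmp}
u(x)\le\varphi(x).
\end{equation}

Write $Q=Q_{\mu,y}$. This function is continuous, and $M=\sup Q$ is finite. For $t\le M$, set $\varphi_t=(y-t)\mu-\Lambda*\mu\in C_0$. By (ii),
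\[
u_t:=q*\varphi_t=(q*\mu)(Q-t).
\]
For $t<M$, the function $u_t\in C_0$ takes a positive value, so it attains a positive maximum at some $x_t$. Then $Q(x_t)>t$, and $\varphi_t(x_t)>0$ by \eqref{eq:pmp}. The latter forces $\mu(x_t)>0$ and $y(x_t)>t$. Any limit point $a^*$ of $x_t$ as $t\uparrow M$ lies in the compact set $\supp\mu$ and satisfies $Q(a^*)=M\le y(a^*)$.

Now suppose that $\Lambda$ has full support, and let $x$ be any global maximizer of $Q$. It maximizes $u_M$, with value $0$. By \eqref{eq:pmp}, $(y(x)-M)\mu(x)\ge(\Lambda*\mu)(x)>0$, so $\mu(x)>0$ and $y(x)>M$.

\medskip\noindent\emph{Necessity.} Let $q$ be pessimistic.

\smallskip\noindent\emph{Step 1: a domination principle.} We claim that, for every bounded continuous $\varphi$ and every $f\in C_c^+$,
\begin{equation}\label{eq:dom}
q*\varphi\le h*f\ \text{ on }\{\varphi>0\}\quad\Longrightarrow\quad q*\varphi\le h*f\ \text{ on }\R^d .
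\end{equation}

First let $\varphi\in C_c$, and suppose that the conclusion fails. Choose $w\in C_c^+$ that is positive on $\supp\varphi$. Put $\mu=f+\epsilon w$, and let $y=\varphi/\mu$ on $\supp\varphi$ and $y=0$ elsewhere. Then $y$ is continuous. Normalizing $\mu$ does not change
\[
Q_{\mu,y}=\frac{q*\varphi-h*\mu}{q*\mu},
\]
and this function is positive somewhere when $\epsilon$ is small. Pessimism gives $a^*$ with $y(a^*)\ge Q_{\mu,y}(a^*)>0$. So $\varphi(a^*)>0$ and $(q*\varphi)(a^*)>(h*f)(a^*)$, and the hypothesis fails too.

Next let $\varphi$ be bounded and continuous and satisfy the hypothesis. Take $g\in C_c^+$ with $g\le\varphi^+$ and $\supp g\subset\{\varphi>0\}$. Take $g_n\in C_c^+$ increasing to $\varphi^-$, a nonzero $w\in C_c^+$, and $\epsilon>0$. On $\supp g$ we have $q*g\le q*\varphi^-+h*f$. By Dini's theorem, $q*g_n\to q*\varphi^-$ uniformly on that set, where $q*w$ is bounded away from zero. So, for large $n$,
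\[
q*(g-g_n-\epsilon w)\le h*f\quad\text{on }\supp g .
\]
The function $g-g_n-\epsilon w\in C_c$ is positive only within $\supp g$. By the first case, the inequality holds everywhere. Letting $n\to\infty$, then $\epsilon\to0$, and then $g\uparrow\varphi^+$ proves \eqref{eq:dom}.

\smallskip\noindent\emph{Step 2: condition (i).} Suppose that $\lambda\ge0$ and that $\delta_0+\lambda q$ is invertible in the convolution algebra of finite signed measures. Put $q_\lambda=q*(\delta_0+\lambda q)^{-1}$, so that
\begin{equation}\label{eq:res}
q=q_\lambda+\lambda\,q*q_\lambda .
\end{equation}
For $g\in C_c^+$, let $v=q_\lambda*g$ and $\varphi=\lambda v-g$. Then $q*\varphi=-v$, which is negative on $\{\varphi>0\}$. By \eqref{eq:dom} with $f=0$, we have $v\ge0$ everywhere. Thus $q_\lambda\ge0$, and its mass is $1/(1+\lambda)$ by \eqref{eq:res}. A Neumann series now shows that
\[
\delta_0+\lambda'q=(\delta_0+\lambda q)*\bigl(\delta_0+(\lambda'-\lambda)q_\lambda\bigr)
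\]
is invertible whenever $|\lambda'-\lambda|<1+\lambda$. Starting from $\lambda=0$, we reach every $\lambda\ge0$. With $p=1/(1+\lambda)$ and $m_p=(1+\lambda)q_\lambda$, equation \eqref{eq:res} is \eqref{eq:gid}.

\smallskip\noindent\emph{Step 3: condition (ii).} For $\lambda>0$, put $\Lambda_\lambda=\lambda(h-\lambda q_\lambda*h)\in L^1$. By \eqref{eq:res},
\[
q*\Lambda_\lambda=\lambda q_\lambda*h=h-\Lambda_\lambda/\lambda .
\]
For $f\in C_c^+$, the function $\varphi=\Lambda_\lambda*f$ therefore satisfies $q*\varphi-h*f=-\varphi/\lambda$. By \eqref{eq:dom}, $\varphi\ge0$ everywhere. Hence $\Lambda_\lambda\ge0$, and its mass is $\frac{\lambda}{1+\lambda}\int h$.

Along some sequence $\lambda\to\infty$, the measures $\Lambda_\lambda$ converge vaguely to a finite measure $\Lambda\ge0$. For $f\in C_c$ we have $q*f\in C_0$, so $\Lambda_\lambda*q*f\to\Lambda*q*f$ pointwise. Also $\Lambda_\lambda*q*f=(1-p)\,m_p*h*f\to h*f$, because $m_p\to\delta_0$. Therefore $h=q*\Lambda$ almost everywhere.
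\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $q$ be pessimistic. The measure $\Lambda$ is nonzero and $q$ is locally bounded away from zero, so $q*\Lambda\ge c>0$ on the unit ball. By condition (ii), $q(\xi)\ge c\|\xi\|^{-2}$ almost everywhere on that ball. This is impossible if $q$ is bounded, and it contradicts integrability if $d\le2$.

For the examples, we may take $\sigma=1$ by scaling. The density is a Gaussian mixture with finite second moment, so Theorem~\ref{thm:global} applies. Its characteristic function is $\hat q(\omega)=(1+\|\omega\|^2)^{-b}$. For $b\le1$, the map $t\mapsto(1+t)^b-1$ is a Bernstein function. Hence $\psi=1/\hat q-1$ is the characteristic exponent of a subordinated Brownian motion. Let $m_p$ be the law of this process at an independent exponential time of mean $p$. Then $\hat m_p=1/(1+p\psi)$, which gives \eqref{eq:gid}.

For condition (ii), direct differentiation gives
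\[
\frac{\hat h}{\hat q}=\frac{-\Delta\hat q}{\hat q}
=\frac{2b(d-2b-2)}{1+\|\omega\|^2}+\frac{4b(b+1)}{(1+\|\omega\|^2)^2}.
\]
So $h=q*\Lambda$ with $\Lambda=2b(d-2b-2)\,k+4b(b+1)\,k*k$. For $b\le d/2-1$, this measure has a positive density. An admissible $b$ exists for every $d\ge3$.
\end{proof}

\end{document}
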